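# Minimax Bias and Maximal Breakdown Point for the Drift of a Discretely Observed Lévy Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators for an independent increment process are usually assessed by adding an arbitrary $\varepsilon$-contamination to the law of the increments. If the contaminated process is still a Lévy process, this law must be infinitely divisible, and the classical lower bounds no longer apply. We study the limits of robust drift estimation from equally spaced observations under this constraint. For drifted Brownian motion with unknown volatility, the minimax standardized bias is
$$\varepsilon+\tfrac34\varepsilon^2+\frac{(1+o(1))\,\varepsilon^2}{4\log(1/\varepsilon)}\qquad(\varepsilon\to0).$$
The minimum density power divergence estimator (MDPDE) with tuning parameter $\alpha=2$ attains all three terms. Every other $\alpha>0$, and the median, already lose in the first term. With known volatility, we find the minimax bias in closed form for all sufficiently small $\varepsilon$. The largest possible breakdown point is $1-1/e$ rather than $1/2$, and the MDPDE of the Brownian drift attains it for every $0<\alpha\le1$.

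***Keywords –*** Lévy Process; Drifted Brownian Motion; Density Power Divergence; Minimax Bias; Breakdown Point; Infinite Divisibility.

## 1 Introduction

A stochastic process is usually recorded only at finitely many times, and inference about it rests on a parametric model that is at best approximate. Hore and Ghosh (2022) developed the MDPDE for such data. For an independent increment process (IIP), they fit the model to the observed increments, and they support the robustness of the fit through influence functions and simulations. We ask how much more robust any estimator could be.

The increments of an IIP are independent, so the answer might be expected to follow from the theory for independent samples. However, they come from a process that also evolves between the observation times, and this restricts their laws.

**Definition 1.1 (Lévy process).** A Lévy process is a stochastically continuous process $\{X(t)\}_{t\ge0}$ with $X(0)=0$ and with stationary independent increments.

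The possible laws of $X(1)$ are exactly the infinitely divisible laws (Sato, 1999, Theorem 7.10). We show that this restriction changes both the optimal performance and the optimal estimator.

### 1.1 Motivation: Which Contaminations Can a Process Produce?

Let $\Phi$ and $\phi$ denote the standard normal law and density. Over all laws $(1-\varepsilon)N(\mu,\sigma^2)+\varepsilon H$, the median minimizes the maximum bias, whose standardized value is
$$\Phi^{-1}\big(1/(2-2\varepsilon)\big)\sim\sqrt{\pi/2}\,\varepsilon$$
(Huber, 1964). No estimator has bounded bias at $\varepsilon=1/2$, as an equal mixture of two distant normal laws shows.

A proper mixture of two normal laws is not infinitely divisible, since an infinitely divisible law with Gaussian tails is itself Gaussian (Sato, 1999, Theorem 26.1). So no Lévy process has such increments. This applies in particular to the mixtures in the Brownian simulations of Hore and Ghosh.

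We therefore keep the gross-error condition and require the true process to be a Lévy process. This is an additional assumption, which Hore and Ghosh do not make. It suits outliers produced by the process itself, as opposed to recording errors. For example, it allows independent Poisson jumps with an arbitrary size distribution.

### 1.2 Literature Survey

The MDPDE was introduced by Basu et al. (1998) and extended to non-homogeneous observations by Ghosh and Basu (2013). Its use for diffusions is studied by Lee and Song (2013) and Nakagawa and Shimizu (2026). Roy et al. (2023) give lower bounds for its breakdown point, and Roy et al. (2026) study the trade-off between breakdown and efficiency in a larger class of divergences. These breakdown analyses do not impose infinite divisibility, and the benchmark there is $1/2$; see also Davies and Gather (2005).

Lower bounds on bias come from exhibiting one law that belongs to two neighbourhoods (Huber, 1964; He and Simpson, 1993). We use the same principle. Structure in the outliers is known to help under mean-shift contamination, where the outliers retain the model noise and consistent estimation can become possible (Kotekal and Gao, 2024; Diakonikolas et al., 2026). In our model a positive bias remains, and the problem is to find its size.

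The constant $1/e$ appears in the Poisson-type anti-concentration inequality of Fox, Kwan and Sauermann (2019, Theorem 1.8). Our breakdown proof uses an interval analogue of that inequality, obtained by a chain argument in the spirit of Erdős (1945). We know of no earlier determination of minimax bias or maximal breakdown under infinite divisibility.

### 1.3 Our Contributions

All results concern equally spaced observations and infinitely divisible gross-error neighbourhoods.

1. For Brownian motion with unknown volatility, we find the minimax bias to three terms as $\varepsilon\to0$ and show that the MDPDE with $\alpha=2$ attains them (Theorem 3.1). The lower bound holds for every estimator.
2. With known volatility, we find the exact minimax bias for small $\varepsilon$ (Theorem 3.7). It has no logarithmic term.
3. No other $\alpha>0$ is minimax to first order, and neither is the median. Among estimators with a bounded odd influence function, first-order minimaxity limits the efficiency to $3/5$ (Theorem 3.8).
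4. For an infinitely divisible location-scale model whose density is continuous and vanishes at infinity, the maximal breakdown point for location is $1-1/e$. The MDPDE attains it for an explicit range of $\alpha$ (Theorem 4.1).

The main theorem is proved in the text. The other proofs are in the appendices.

## 2 The MDPDE and Its Maximum Bias for Lévy Process Models

Take the sampling interval as the unit of time. The increments $Y_i=X(i)-X(i-1)$ are then independent with a common law $G$. We assume $G\in\mathcal I$, the class of infinitely divisible laws having a Lebesgue density.

Fix $F\in\mathcal I$ with a continuous density $f$ vanishing at infinity, and let $F_{\mu,\sigma}$ have density $\sigma^{-1}f((y-\mu)/\sigma)$. Our neighbourhood is
$$\mathcal N_\varepsilon(\mu,\sigma)=\{G\in\mathcal I:\ G\ge(1-\varepsilon)F_{\mu,\sigma}\text{ as measures}\}.$$
For any functional $T:\mathcal I\to\mathbb R$, define the maximum bias and the breakdown point by
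$$B(T,\varepsilon)=\sup_{\mu,\sigma}\ \sup_{G\in\mathcal N_\varepsilon(\mu,\sigma)}\frac{|T(G)-\mu|}{\sigma},\qquad \varepsilon^*(T)=\sup\{\varepsilon:B(T,\varepsilon)<\infty\}.$$
The minimax bias is $B^*(\varepsilon)=\inf_TB(T,\varepsilon)$.

For $\alpha>0$, put $\rho=(f/\max f)^\alpha$ and $\kappa_\alpha=\frac{\alpha}{1+\alpha}\int\rho f$. Minimizing the density power divergence over location and scale is the same as maximizing
$$U_G(m,s)=s^{-\alpha}\Big[\int\rho\Big(\frac{y-m}s\Big)\,dG(y)-\kappa_\alpha\Big].$$
A maximizer exists whenever every atom of $G$ has mass less than $\kappa_\alpha$. Indeed, $U_G$ is then negative for all small $s$. It is also positive somewhere, and its upper limit is nonpositive as $|m|+s\to\infty$.

Write $(T_\alpha(G),S_\alpha(G))$ for a maximizer; our results hold for every choice. The set of maximizers is affine equivariant. Evaluating this functional at the empirical law of the increments gives the estimator of Hore and Ghosh.

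**An Example (Drifted Brownian Motion).** For $X(t)=\mu t+\sigma W(t)$ we have $F=\Phi$, $\rho(x)=e^{-\alpha x^2/2}$ and $\kappa_\alpha=\alpha(1+\alpha)^{-3/2}$. The estimating equations are
$$\int\psi_\alpha\Big(\frac{y-m}s\Big)dG(y)=\int\chi_\alpha\Big(\frac{y-m}s\Big)dG(y)=0,\tag{2.1}$$
where $\psi_\alpha(x)=(1+\alpha)^{3/2}x\rho(x)$ and $\chi_\alpha(x)=(x^2-1)\rho(x)+\kappa_\alpha$. $\square$

## 3 Minimax Bias Results

Throughout this section $F=\Phi$ and $Z\sim\Phi$. The Hermite polynomials $H_j$ are defined by $e^{xu-u^2/2}=\sum_jH_j(x)u^j/j!$. The letters $c,C$ denote positive constants that may change from line to line.

### 3.1 Main Theorem

Put $\ell=\log(1/\varepsilon)$ and $\bar\varepsilon=-\log(1-\varepsilon)$. Define a function $h$ and a number $\beta(\varepsilon)$ by
$$h(2\sinh u)=u+\tfrac12(1-e^{-2u}),\qquad h(\beta(\varepsilon))=\bar\varepsilon .$$
Then $h'(2\sinh u)=e^{-u}$ and $h(b)=b-b^2/4+O(|b|^3)$. Hence $\beta(\varepsilon)=\varepsilon+\frac34\varepsilon^2+O(\varepsilon^3)$.

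**Theorem 3.1 (Main Result).** *In the Brownian model, for an absolute constant $C$ and all sufficiently small $\varepsilon>0$:*

1. $B(T_2,\varepsilon)\le\beta(\varepsilon)+\dfrac{\varepsilon^2}{4\ell}+C\dfrac{\varepsilon^2}{\ell^{3/2}}$;
2. $B^*(\varepsilon)\ge\beta(\varepsilon)+\dfrac{\varepsilon^2}{4\ell}-C\dfrac{\varepsilon^2}{\ell^{3/2}}$.

**Corollary 3.2 (Finite samples).** *Let $\varepsilon$ be sufficiently small and $n\ge1$. For every estimator $\hat\mu$ there are $\mu,\sigma$ and $G\in\mathcal N_\varepsilon(\mu,\sigma)$ under which $|\hat\mu-\mu|/\sigma$ is at least the bound in Part 2 with probability at least $1/2$. Conversely, for every $G\in\mathcal N_\varepsilon(\mu,\sigma)$ and $0<x\le c$, with probability at least $1-2e^{-2nx^2}$ the MDPDE with $\alpha=2$ exists and satisfies $|\hat\mu-\mu|/\sigma\le B(T_2,\varepsilon)+Cx$.*

### 3.2 Proof of Theorem 3.1

We need four lemmas, which are proved in Appendix B. Let $\|G-G'\|$ denote the Kolmogorov distance.

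**Lemma 3.3.** *Fix $\alpha>0$. On a Kolmogorov neighbourhood of $\Phi$ in the set of all laws, the maximizer $(T_\alpha,S_\alpha)$ exists, is unique and is Lipschitz. It equals $(0,1)$ at $\Phi$, and $T_\alpha(G)=\int\psi_\alpha\,dG+O(\|G-\Phi\|^2)$.*

Write the characteristic function of an infinitely divisible law as
$$\hat G(t)=\exp\Big\{ik_1t-\tfrac12vt^2+\int\big(e^{itu}-1-itu1_{|u|\le1}\big)\nu(du)\Big\},$$
and set
$$k_2=v-1+\int_{|u|\le1}u^2d\nu,\qquad\eta=\int_{|u|\le1}u^3d\nu,\qquad D=\int\min(u^4,1)\,d\nu .$$
With $p(z)=k_1z+k_2z^2/2+\eta z^3/6$, define two functionals of a smooth function $W$:
$$\mathcal LW=p(\partial)W(0)+\int\Big[W(u)-W(0)-1_{|u|\le1}\sum_{j=1}^3\frac{W^{(j)}(0)u^j}{j!}\Big]\nu(du),\qquad \mathcal MW=\tfrac12p(\partial)^2W(0).$$

**Lemma 3.4.** *Let $0<\delta\le1/4$ and $|k_1|+|k_2|+\sqrt D\le\delta$. Let $a$ be a bounded function with $a\hat G$ integrable, and put $W(u)=\int a(t)e^{itu-t^2/2}dt$. Then*
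$$\Big|\int a\hat G-W(0)-\mathcal LW-\mathcal MW\Big|\le C\|a\|_\infty\delta^3+\int_{|t|>1/\delta}|a\hat G| .$$

We use this Edgeworth-type expansion in two ways.

- If $a$ is integrable and $\zeta(y)=\int a(t)e^{ity}dt$, then $\int a\hat G=\int\zeta\,dG$ and $W(u)=E\zeta(Z+u)$.
- If $v>0$ and $a(t)=e^{-itx}/2\pi$, then $\int a\hat G$ is the density of $G$ at $x$ and $W(u)=\phi(x-u)$.

**Lemma 3.5.** *The bounded function $\Delta(u)=1+ue^{-u^2/3}-e^{u-u^2/2}$ satisfies $\Delta(u)=u^4/12+O(|u|^5)$ near zero, and $\Delta(u)\ge c\min(u^4,1)$ for all $u$.*

This lemma is where $\alpha=2$ enters, because $ue^{-u^2/3}=E\psi_2(Z+u)$.

**Lemma 3.6.** *Let $G_0\in\mathcal I$ have a bounded density $g_0$ and satisfy $G_0([-1,1])\ge1/2$. Add an independent compound Poisson variable with rate $\omega\le1$ and standard Cauchy jumps. The resulting law is in $\mathcal I$, and its density satisfies*
$$g(x)\ge e^{-\omega}g_0(x)+\frac{c\,\omega}{1+x^2},\qquad |g(x)-g_0(x)|\le\omega\|g_0\|_\infty .$$

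Both parts of the proof compare a density with that of $N(b/\tau,1/\tau^2)$, where $b$ and $\tau-1$ are $O(\varepsilon)$. This normal density is $\phi e^Q$, with
$$Q(x)=\log\tau-\tfrac12(\tau x-b)^2+\tfrac12x^2 .$$
Put $y=\frac12[\tau(\tau-b)-1]$. Then
$$Q(1+\xi)=Q(1)-2y\xi-\tfrac12(\tau^2-1)\xi^2,\qquad Q(1)=h(b)-(1+O(\varepsilon))y^2.\tag{3.1}$$
The first identity is immediate. For the second, write $b=2\sinh u$. As a function of $\tau$, $Q(1)$ is stationary at $\tau=e^u$, has value $h(b)$ there, and has second derivative $-2+O(\varepsilon)$. Also $y=(1+O(\varepsilon))(\tau-e^u)$.

**Proof of Part 1 (Upper Bound).**

Standardize $G$ by its own MDPDE, so that
$$(T_2(G),S_2(G))=(0,1),\qquad G\ge(1-\varepsilon)N(b/\tau,1/\tau^2).\tag{3.2}$$
The standardized bias is $|b|$. By reflection, it suffices to bound $b$ from above.

If $Y\sim G$, the law of $\tau Y-b$ is within $\varepsilon$ of $\Phi$ and has MDPDE $(-b,\tau)$. By Lemma 3.3, $b$, $\tau-1$ and $\|G-\Phi\|$ are all $O(\varepsilon)$.

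Set $\delta=|k_1|+|k_2|+\sqrt D$. If infinitely divisible laws converge weakly to $\Phi$, then $k_1,k_2\to0$ and $\nu(|u|>r)\to0$ for each $r>0$ (Sato, 1999, Theorem 8.7). Hence $\delta\to0$ as $\varepsilon\to0$, uniformly under (3.2). If $\delta=0$, then $G=\Phi$, and (3.3)–(3.5) below hold trivially.

*Step 1: The estimating equations.* Gaussian integration gives
$$\Psi(u):=E\psi_2(Z+u)=ue^{-u^2/3},\qquad E(\chi_2-\kappa_2)(Z+u)=-\kappa_2(1-u^2/6)e^{-u^2/3}.$$
Apply Lemma 3.4 to $\psi_2$ and $\chi_2-\kappa_2$, whose Fourier transforms have Gaussian decay, and use (2.1).

The second function above is even and has second derivative $\kappa_2\neq0$ at zero, so $k_2=O(\delta^2)$. The first is odd with $\Psi'(0)=1$ and $\Psi'''(0)=-2$, so $k_1=\eta/3+O(\delta^2)$. Thus the coefficients of $p$ are those of $\eta(2z+z^3)/6$, up to $O(\delta^2)$. It follows that $\mathcal M\Psi=O(\delta^3)$, and hence $\mathcal L\Psi=O(\delta^3)$.

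Put $J=\int\Delta\,d\nu$. By Cauchy–Schwarz, $\int_{|u|\le1}|u|^3d\nu\le\sqrt{(1+k_2)D}$, and so $\delta\le C\sqrt D$. Cauchy–Schwarz also gives $\eta^2\le J\int_{|u|\le1}(u^6/\Delta)\,d\nu$. By Lemma 3.5, $D\le CJ$, and $u^6/\Delta\le12u^2+C|u|^3$ on $[-1,1]$. Therefore
$$\delta^2\le CJ,\qquad\eta^2\le(12+C\delta)J.\tag{3.3}$$

*Step 2: A pointwise form of the contamination constraint.* The density of $G$ may be irregular, so we smooth it. Fix an even Schwartz probability density $K$ whose Fourier transform is supported in $[-1,1]$, and let $K_\delta(x)=\delta^{-1}K(x/\delta)$. Put
$$e_x(u)=e^{xu-u^2/2}=\phi(x-u)/\phi(x),\qquad R(x)=(\mathcal L+\mathcal M)e_x .$$
The function $\phi*K_\delta-\phi$ and its first six derivatives are uniformly $O(\delta^2)$. Apply Lemma 3.4 with $\zeta=K_\delta(x-\cdot)$, for which the tail integral vanishes. Uniformly in $x\in\mathbb R$,
$$(G*K_\delta)(x)=(\phi*K_\delta)(x)+\phi(x)R(x)+O(\delta^3).$$
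The function $q=\phi-\phi e^{Q-\bar\varepsilon}$ has $\|q''\|_\infty=O(\varepsilon)$, so $q*K_\delta=q+O(\varepsilon\delta^2)$. Convolving the inequality in (3.2) with $K_\delta$ now yields
$$Q(x)-\bar\varepsilon\le e^{Q(x)-\bar\varepsilon}-1\le R(x)+\frac{C\delta^2(\delta+\varepsilon)}{\phi(x)},\qquad x\in\mathbb R.\tag{3.4}$$

By Step 1,
$$R(x)=\frac{\eta(x^3-x)}6+\frac{O(\delta^2)}{\phi(x)}\ \text{ uniformly on }\mathbb R,\qquad R(1)=-J+\frac{\eta^2}9+O(\delta^3).\tag{3.5}$$
Likewise $R'(x)=\eta(3x^2-1)/6+O(\delta^2)$ on $[0,2]$. To obtain the value at $1$, note that $e_1=1+\Psi-\Delta$ and $\mathcal L\Delta=J$. Also, since $(H_2,H_4,H_6)(1)=(0,-2,16)$,
$$\mathcal Me_1=\frac{\eta^2}{72}(4H_2+4H_4+H_6)(1)+O(\delta^3)=\frac{\eta^2}9+O(\delta^3).$$

Taking $x=\pm2$ in (3.4) gives $\eta=O(\varepsilon+\delta^2)$. Taking $x=1$ then gives $J=O(\varepsilon+\delta^3)$. By (3.3), $\delta^2=O(\varepsilon)$, and so $\eta=O(\varepsilon)$.

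*Step 3: The constraint near $x=1$.* Put $w=y+\eta/6=O(\varepsilon)$. For $|\xi|\le1$, equations (3.1), (3.4) and (3.5) at $x=1+\xi$ give
$$h(b)-\bar\varepsilon\le(1+C\varepsilon)y^2+2w\xi+\frac{\eta^2}9-J+C\big(\varepsilon\xi^2+\delta^2|\xi|+\sqrt\varepsilon\,\delta^2\big).$$
Choose $\xi=-w/\sqrt\varepsilon$, and use $y^2\le(1+\varepsilon^{-1/2})w^2+(1+\sqrt\varepsilon)\eta^2/36$. The total coefficient of $w^2$ is $-\varepsilon^{-1/2}+O(1)$. Applying (3.3), we obtain
$$h(b)-\bar\varepsilon+\frac{w^2}{2\sqrt\varepsilon}\ \le\ \frac{5\eta^2}{36}-(1-C\sqrt\varepsilon)J\ \le\ \Big(\frac1{18}+C\sqrt\varepsilon\Big)\eta^2.\tag{3.6}$$
This holds under (3.2) for either sign of $b$.

*Step 4: The constraint in the tail.* We may assume $b\ge\beta(\varepsilon)$, that is, $h(b)\ge\bar\varepsilon$. Then (3.6) and (3.3) give
$$\delta=O(\varepsilon),\qquad w=O(\varepsilon^{5/4}),\qquad b=\varepsilon+O(\varepsilon^2).$$
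Consequently $\tau^2-1=\tau b+2w-\eta/3=\varepsilon-\eta/3+O(\varepsilon^{5/4})$.

Let $x_0=\sqrt{2\ell}$, so that $\phi(x_0)=\varepsilon/\sqrt{2\pi}$. We have $Q(\pm x_0)=-\frac12(\tau^2-1)x_0^2+O(\varepsilon x_0)$. Use (3.4) and (3.5) at $x=\pm x_0$, with the sign chosen so that $\eta x\le0$. This gives
$$\frac{|\eta|(x_0^3-x_0)}6\le\Big(\varepsilon+\frac{|\eta|}3\Big)\frac{x_0^2}2+O(\varepsilon x_0).$$
Hence $|\eta|\le(3\varepsilon/x_0)(1+O(1/x_0))$. Substituting in (3.6),
$$h(b)\le\bar\varepsilon+\frac{\varepsilon^2}{4\ell}+O(\varepsilon^2\ell^{-3/2}).$$
Since $h'=1+O(\varepsilon)$ in the relevant range, Part 1 follows. $\square$

**Proof of Part 2 (Lower Bound).**

*Step 1: Construction.* Set
$$x_1=\sqrt{2\ell+20\log\ell},\quad\eta=\frac{3\varepsilon}{x_1+2},\quad v=\frac1\ell,\quad u_0=\frac{\eta}{1-v},\quad\lambda=\frac{1-v}{u_0^2},\quad\omega=\frac{\varepsilon^2}{\ell^2}.$$
Let $G_0$ be the law of $\eta/3+\sqrt vZ+u_0(N-\lambda)$, where $N\sim\mathrm{Poisson}(\lambda)$ is independent of $Z$. For this law $k_1=\eta/3$, $k_2=0$, $\int u^3d\nu=\eta$ and $D=\eta^2/(1-v)$. Obtain $G$ from $G_0$ by Lemma 3.6. The corresponding process has a small Brownian part, frequent tiny jumps and rare Cauchy jumps.

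Define $b$, and then $\tau>0$, by
$$h(b)=\bar\varepsilon+\frac{5\eta^2}{36}-\frac D{12}-2\omega,\qquad\tau(\tau-b)=1-\frac\eta3.\tag{3.7}$$
Then $b=\beta(\varepsilon)+\varepsilon^2/(4\ell)+O(\varepsilon^2\ell^{-3/2})$. We claim that the density of $G$ satisfies
$$g\ge\phi e^{Q-\bar\varepsilon}\quad\text{on }\mathbb R.\tag{3.8}$$

Apply Lemma 3.4 with $\delta=\varepsilon$. Its tail integral is $O(\varepsilon^3)$, since $|\hat G_0(t)|\le e^{-vt^2/2}$. Also $\lambda|u_0|^5=O(\varepsilon^3)$. So, uniformly on $\mathbb R$,
$$g_0=\phi\,(1+R_1+R_2)+O(\varepsilon^3),$$
where
$$R_1(x)=\frac{\eta(x^3-x)}6,\qquad R_2=\frac{DH_4}{24}+\frac{\eta^2(4H_2+4H_4+H_6)}{72}.$$
On $|x|\le3\sqrt\ell$, both $R_1$ and $Q$ are $O(\varepsilon\ell)$, and $R_2=O(\varepsilon^2\ell^2)$.

*Step 2: The range $|x|\le x_1$.* Here $y=-\eta/6$ and $\tau^2-1=\tau b-\eta/3$. Thus (3.1) gives the exact identity
$$R_1(x)-Q(x)+Q(1)=(x-1)^2A(x),\qquad A(x)=\frac{\tau b}2+\frac{\eta(x+1)}6 .$$
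It follows that
$$\log\frac{e^{-\omega}g_0(x)}{\phi(x)e^{Q(x)-\bar\varepsilon}}=(x-1)^2A(x)+\big[R_2(x)-Q(1)+\bar\varepsilon-\omega\big]+O\Big(R_1^2+R_2^2+\frac{\varepsilon^3}{\phi(x)}\Big).$$
We have $R_2(1)=\eta^2/9-D/12$ and $Q(1)=h(b)-\eta^2/36+O(\varepsilon^3)$. By (3.7), the bracket equals $\omega+O(\varepsilon^3)$ at $x=1$. Since $R_1(1)=0$, on $[0,2]$ the right side is at least
$$\tfrac13\varepsilon(x-1)^2-C\varepsilon^2|x-1|+\omega-C\varepsilon^3\ \ge\ \omega-C\varepsilon^3>0 .$$
On the rest of $[-x_1,x_1]$ we have $(x-1)^2\ge1$ and $A(x)\ge\varepsilon/(2x_1+4)-O(\varepsilon^2)$. All the other terms are $O(\varepsilon^2\ell^{10})$, because $\phi(x_1)=\varepsilon\ell^{-10}/\sqrt{2\pi}$. So the right side is again positive, and (3.8) holds in this range.

*Step 3: The range $|x|>x_1$.* If $x_1<|x|\le3\sqrt\ell$, then
$$\phi e^{Q-\bar\varepsilon}-e^{-\omega}g_0\le C\varepsilon\ell\,\phi(x_1)+C\varepsilon^3=O(\varepsilon^2\ell^{-9}).$$
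This is less than $c\omega/(1+x^2)$. If $|x|>3\sqrt\ell$, then $\phi e^Q\le e^{-x^2/3}$, and $(1+x^2)e^{-x^2/3}\le(1+9\ell)\varepsilon^3=o(\omega)$. In both cases Lemma 3.6 gives (3.8).

*Step 4: Two neighbourhoods.* The proof of (3.8) is unchanged when $\eta$ is replaced by $-\eta$, which reflects $G$ and leaves $b$ fixed. Hence there are $\sigma_+,\sigma_->0$ with
$$G\in\mathcal N_\varepsilon(b\sigma_+,\sigma_+)\cap\mathcal N_\varepsilon(-b\sigma_-,\sigma_-).\tag{3.9}$$
If $T(G)\le0$, its standardized bias in the first neighbourhood is at least $b$. If $T(G)\ge0$, the same is true in the second. So $B^*(\varepsilon)\ge b$. $\square$

### 3.3 Special Case I: Known Volatility

**Theorem 3.7.** *In the Brownian model, for all sufficiently small $\varepsilon>0$,*
$$\inf_T\ \sup_\mu\ \sup_{G\in\mathcal N_\varepsilon(\mu,1)}|T(G)-\mu|=\beta(\varepsilon).$$

By Theorem 3.1, not knowing the volatility therefore increases the minimax bias by $(1+o(1))\varepsilon^2/(4\ell)$. In Huber's unrestricted model it costs nothing, since the median does not use the scale.

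### 3.4 Special Case II: Estimators with an Influence Function

Let $\psi$ be bounded and odd, with $E[Z\psi(Z)]=1$. We say that $T$ has influence function $\psi$ if
$$T\big((1-\varepsilon)\Phi+\varepsilon\Pi_\varepsilon\big)=\varepsilon\int\psi\,d\Pi+o(\varepsilon)$$
whenever these mixtures lie in $\mathcal I$ and $\Pi_\varepsilon\to\Pi$ in total variation. As usual, its efficiency is $1/E\psi^2(Z)$.

By Lemma 3.3, $T_\alpha$ has influence function $\psi_\alpha$. Expanding the equation $G((-\infty,m])=1/2$ shows that the median has influence function $\sqrt{\pi/2}\,\mathrm{sign}(x)$.

**Theorem 3.8.** *If $T$ has influence function $\psi$ in this sense, then*
$$\liminf_{\varepsilon\to0}\frac{B(T,\varepsilon)}{B^*(\varepsilon)}\ \ge\ \gamma:=\Big\{1+\tfrac12\big(E[Z^3\psi(Z)]-1\big)^2\Big\}^{1/2}.$$
*For $T_\alpha$ we have $\gamma^2=1+\frac{(2-\alpha)^2}{2(1+\alpha)^2}$, and for the median $\gamma^2=3/2$. If $B(T,\varepsilon)\sim B^*(\varepsilon)$, the efficiency of $T$ is at most $3/5$.*

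## 4 The Maximal Breakdown Point

We return to the general model of Section 2. The following result concerns the location component only.

**Theorem 4.1.** *Let $F$ be infinitely divisible with a continuous density vanishing at infinity.*

1. *For every functional $T$ and every $\varepsilon\ge1-1/e$, $B(T,\varepsilon)=\infty$.*
2. *For every $\alpha>0$, $\varepsilon^*(T_\alpha)\ge\min(1-1/e,\,1-\kappa_\alpha)$.*
3. *In the Brownian model, Part 2 holds with equality, and the median has breakdown point $1/2$.*

Since $\kappa_\alpha\le\alpha/(1+\alpha)$, the MDPDE attains $1-1/e$ in every such model when $\alpha\le1/(e-1)$. For Brownian motion it does so for all $0<\alpha\le1$, because then $\kappa_\alpha\le2^{-3/2}<1/e$.

The table evaluates our formulas in the Brownian model.

| Estimator | Lower bound $\gamma$ on the bias ratio | Breakdown point | Efficiency |
|---|---|---|---|
| $\alpha=0.2$ | 1.458 | 0.632 | 0.959 |
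| $\alpha=0.5$ | 1.225 | 0.632 | 0.838 |
| $\alpha=1$ | 1.061 | 0.632 | 0.650 |
| $\alpha=2$ | 1 (attained) | 0.615 | 0.414 |
| Median | 1.225 | 0.5 | 0.637 |

## 5 Conclusion

For a Brownian drift observed at equal spacings, with contamination that preserves the Lévy property, we have found how far the MDPDE can be improved. In the range $0<\alpha\le1$ used in the examples of Hore and Ghosh, its breakdown point cannot be improved. Its bias under small contamination can be, and the choice $\alpha=2$ achieves the possible gain up to $O(\varepsilon^2\ell^{-3/2})$.

Our proofs give no numerical threshold for "sufficiently small $\varepsilon$". We have not determined the minimax bias for intermediate $\varepsilon$, or whether the efficiency bound $3/5$ is sharp. Unequal spacings and Markov models also remain open.

## Appendix A. Proofs of Additional Theorems and Corollaries

### A.1 Proof of Corollary 3.2

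Under the law in (3.9), one of the events $\{\hat\mu\le0\}$ and $\{\hat\mu\ge0\}$ has probability at least $1/2$. This gives the first claim. The second follows from equivariance, the Lipschitz property in Lemma 3.3, and the inequality $P(\|G_n-G\|>x)\le2e^{-2nx^2}$ for the empirical law $G_n$ (Massart, 1990). $\square$

### A.2 Proof of Theorem 3.7

Write $\beta=\beta(\varepsilon)=2\sinh u$. The log density ratio of $N(\pm\beta,1)$ to $N(0,e^{2u})$ is largest at $\pm e^u$, where it equals $h(\beta)=\bar\varepsilon$. So $N(0,e^{2u})$ lies in both neighbourhoods $\mathcal N_\varepsilon(\pm\beta,1)$. This proves the lower bound.

For the upper bound, it suffices to show that $\{\mu:G\in\mathcal N_\varepsilon(\mu,1)\}$ has diameter at most $2\beta$. We can then take $T(G)$ to be the midpoint of its convex hull whenever the set is nonempty.

Suppose that two of its points are at distance $2b>2\beta$. After standardizing as in (3.2),
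$$G\ge(1-\varepsilon)N(\pm b_\pm/\tau,\,1/\tau^2),\qquad b_\pm=b\pm d,$$
for some $d$ and a common $\tau$. Apply (3.6) to $G$ and to its reflection:
$$h(b_\pm)-\bar\varepsilon+\frac{w_\pm^2}{2\sqrt\varepsilon}\le\eta^2,\qquad w_\pm=\frac{\tau(\tau-b_\pm)-1}2\pm\frac\eta6 .$$
Since $h(b)>\bar\varepsilon$, the inequality for the larger of $b_\pm$ gives $\eta\ne0$ and $|d|\le2\eta^2$. Hence $h(b_\pm)\ge\bar\varepsilon-4\eta^2$, and so $w_\pm^2\le10\sqrt\varepsilon\,\eta^2$. But $w_+-w_-=\eta/3-\tau d$, so
$$|\eta|/3\le C\varepsilon^{1/4}|\eta|+C\eta^2 .$$
For small $\varepsilon$ this contradicts $0\neq\eta=O(\varepsilon)$. $\square$

### A.3 Proof of Theorem 3.8

Fix $P(x)=q_0+q_1x+q_2(x^2-1)/\sqrt2$ with $\sum q_j^2=1$ and $q_2\ne0$. Then $P^2=1+\sum_{j=1}^4c_jH_j/j!$ with $c_4>0$. Constants below may depend on $P$.

Put $u_0=\varepsilon^{1/4}$. Let $G_0$ have $k_1=\varepsilon c_1$ and $k_2=\varepsilon c_2$, and let its Lévy measure have masses $(c_4\pm c_3u_0)/2$ at $\pm u_0$. Then $\eta=\varepsilon c_3$, $D=\varepsilon c_4$ and $v\to1$, so this is a valid law for small $\varepsilon$. Lemma 3.4 with $\delta=C\sqrt\varepsilon$ gives, uniformly on $\mathbb R$,
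$$g_0=(1-\varepsilon)\phi+\varepsilon P^2\phi+O(\varepsilon^{5/4}).$$

Apply Lemma 3.6 with $\omega=\varepsilon^{9/8}$. Uniformly in $x$,
$$(1-\varepsilon)\phi-g_0\le\min(\phi,C\varepsilon^{5/4})=o(\omega)/(1+x^2).$$
Hence $g\ge(1-\varepsilon')\phi$, where $1-\varepsilon'=e^{-\omega}(1-\varepsilon)$. Here $\varepsilon'\sim\varepsilon$, and $\varepsilon'$ takes every small positive value. The probability densities $(g-(1-\varepsilon')\phi)/\varepsilon'$ converge pointwise to $P^2\phi$, and so in $L^1$ by Scheffé's lemma.

With $r=E[Z^3\psi(Z)]-1$, we conclude that
$$\liminf_{\varepsilon\to0}\frac{B(T,\varepsilon)}\varepsilon\ge\int\psi P^2\phi=2q_1\Big(q_0+\frac{rq_2}{\sqrt2}\Big).$$
The supremum over $P$ is $\sqrt{1+r^2/2}$, and $B^*(\varepsilon)\sim\varepsilon$ by Theorem 3.1. Direct integration gives $r=(2-\alpha)/(1+\alpha)$ for $\psi_\alpha$, and $r=1$ for the median.

Finally, Bessel's inequality for $H_1$ and $H_3$ gives $E\psi^2(Z)\ge1+(r-2)^2/6$. First-order minimaxity forces $r=0$, so $E\psi^2(Z)\ge5/3$. $\square$

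### A.4 Proof of Theorem 4.1

*Part 1.* Let $Y_0\sim F$ and $N\sim\mathrm{Poisson}(1)$ be independent. The law of $Y_0+aN$ is in $\mathcal I$ and dominates both $e^{-1}F_{0,1}$ and $e^{-1}F_{a,1}$. So $B(T,\varepsilon)\ge a/2$ for every $a>0$.

*Part 2.* Suppose $1-\varepsilon>\max(1/e,\kappa_\alpha)$. By equivariance, it suffices to bound $T_\alpha(G)$ uniformly over $G\in\mathcal N_\varepsilon(0,1)$. Choose $r$ with $c_0:=(1-\varepsilon)F([-r,r])>1/e$.

Decompose $Y\sim G$ into independent terms as $Y=A+S^+-S^-$. Here $S^+$ and $S^-$ sum the absolute sizes of the upward and downward jumps exceeding $2r$, and $A$ has Lévy measure supported in $[-2r,2r]$. Let $N^\pm\sim\mathrm{Poisson}(\lambda^\pm)$ count these jumps.

At most one partial sum of the jumps of $S^\pm$ can lie in a given interval $I$ of length $2r$. Also $P(N^\pm=k)\le k^ke^{-k}/k!\le1/e$ for $k\ge1$. Conditioning on the sequence of jump sizes therefore gives
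$$P(S^\pm\in I)\le\max(e^{-\lambda^\pm},1/e),\qquad P(S^\pm\in I)\le1/e\ \text{ if }0\notin I.$$
Since $P(|Y|\le r)\ge c_0$, the first bound implies
$$\lambda^\pm\le\theta:=-\log c_0<1 .$$
The second bound implies $P(|Y|\le r\mid A)\le1/e$ on $\{|A|>r\}$. For example, if $A<-r$, condition also on $S^-$; then $S^+$ must fall in an interval not containing zero. Hence $P(|A|\le r)\ge c_0-1/e>0$.

It follows that the laws of $A$ form a tight family. If their variances were unbounded, the bound on the jumps would make the standardized variables converge to $\Phi$ along a sequence, forcing $P(|A|\le r)\to0$. With bounded variances, Chebyshev's inequality also bounds the means.

Because $1-\varepsilon>\kappa_\alpha$, we can fix $(m_*,s_*)$ with $(1-\varepsilon)\int\rho((y-m_*)/s_*)\,dF>\kappa_\alpha$. So $\max U_G$ is bounded below by a positive constant. As $U_G(m,s)\le s^{-\alpha}$, every maximizer $(m,s)$ has $s\le s_1$ for a fixed $s_1$. It also satisfies
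$$M:=E\rho\Big(\frac{Y-m}s\Big)=\sup_{m'}E\rho\Big(\frac{Y-m'}s\Big)>\kappa_\alpha .$$

Let $\xi$ be an independent copy of an upward jump. Since $P(N^+=k)\le\lambda^+P(N^+=k-1)$ for $k\ge1$,
$$E\Big[\rho\Big(\frac{Y-m}s\Big);\,N^+\ge1\Big]\le\lambda^+E\rho\Big(\frac{Y+\xi-m}s\Big)\le\theta M.$$
The resulting bound is trivial if $\lambda^+=0$. On $\{N^+=0\}$ we have $Y\le A$. For $m>0$, this gives
$$(1-\theta)\kappa_\alpha\le P(A>m/2)+\sup_{z\le-m/(2s_1)}\rho(z).$$
The right side tends to zero as $m\to\infty$, uniformly in $G$. So $m$ is bounded above. The same argument with downward jumps bounds it below.

*Part 3.* Let $S$ be compound Poisson with rate $-\log(1-\varepsilon)$ and standard exponential jumps, independent of $Z$. The law $G_a$ of $Z+aS$ belongs to $\mathcal N_\varepsilon(0,1)$.

Suppose $1-\varepsilon<\kappa_\alpha$. The only atom of $S$ has mass $1-\varepsilon$, so its criterion $U$ is negative for all $s$ below some $s_0>0$. The same holds for $S+Z/a$, since convolution does not increase the supremum over $m$. On $s\ge s_0$, the criteria of $S+Z/a$ converge uniformly to that of $S$ as $a\to\infty$. Their maximizers thus stay in a compact set and accumulate only at maximizers for $S$.

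Each maximizer for $S$ satisfies $E[(S-m)\rho((S-m)/s)]=0$, which forces $m>0$. By equivariance, $T_\alpha(G_a)\to\infty$. Together with Part 1, this proves equality.

The median has bounded bias for $\varepsilon<1/2$ even in the unrestricted model. For $\varepsilon>1/2$, the median of $S$ is positive, so the median of $G_a$ diverges. $\square$

## Appendix B. Proofs of the Lemmas

### B.1 Proof of Lemma 3.3

For a smooth function $\zeta$, the quantity $|\int\zeta\,d(G-G')|$ is at most $\|G-G'\|$ times the total variation of $\zeta$. In particular,
$$\int\rho((y-m)/s)\,dG\le Cs+2\|G-\Phi\|.$$
So for $G$ near $\Phi$, $U_G$ is negative when $s$ is below a fixed $s_0$. For $s\ge s_0$ we have $|U_G-U_\Phi|\le2s_0^{-\alpha}\|G-\Phi\|$.

The density power divergence vanishes only at equal densities, so $U_\Phi$ has the unique maximizer $(0,1)$. Its positive superlevel sets are compact. Hence the maximizers of $U_G$ exist and tend to $(0,1)$ as $\|G-\Phi\|\to0$.

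Let $\Gamma_G(m,s)$ be the pair of integrals in (2.1). The Jacobian of $\Gamma_\Phi$ at $(0,1)$ is $-\mathrm{diag}\big(1,\int(x^2-1)^2\rho\phi\big)$, which is invertible. On a small ball around $(0,1)$, $\Gamma_G-\Gamma_{G'}$ and its first derivatives are $O(\|G-G'\|)$. For $G$ near $\Phi$, we therefore have $|\Gamma_G(\vartheta)-\Gamma_G(\vartheta')|\ge c|\vartheta-\vartheta'|$ on this ball. This gives uniqueness and the Lipschitz property. Taylor expansion of the first equation in (2.1) at $(0,1)$ gives the last claim. $\square$

### B.2 Proof of Lemma 3.4

Let $r(t)$ be $\mathcal L$ applied to $u\mapsto e^{itu}$. The definitions give $\hat G(t)=e^{-t^2/2+r(t)}$. Since $\eta^2\le(1+k_2)D$,
$$|p(it)|\le C\delta(1+|t|^3),\qquad|r(t)-p(it)|\le\delta^2(2+t^4).$$
Using $\cos x-1+x^2/2\le x^4/24$, for $|t|\le1/\delta$ we have
$$\operatorname{Re}r(t)\le|k_2|t^2/2+Dt^4/24\le t^2/6 .$$
Now $|e^r-1-r-r^2/2|\le|r|^3\max(1,|e^r|)/6$. So, in this range,
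$$\Big|\hat G(t)-e^{-t^2/2}\big(1+r(t)+\tfrac12p(it)^2\big)\Big|\le C\delta^3(1+t^{12})e^{-t^2/3}.$$
The absolute value of the approximating function has integral $O(\delta^3)$ over $|t|>1/\delta$. By Fubini's theorem, its integral against $a$ over $\mathbb R$ is $W(0)+\mathcal LW+\mathcal MW$. $\square$

### B.3 Proof of Lemma 3.5

The expansion at zero is direct, and $\Delta(u)\to1$ as $|u|\to\infty$. It remains to show that $\Delta(u)>0$ for $u\ne0$.

Write $\Delta'=A_1-A_2$, where $A_1=(1-2u^2/3)e^{-u^2/3}$ and $A_2=(1-u)e^{u-u^2/2}$. Put $u_*=\sqrt{3/2}$. Where $A_1A_2>0$,
$$\frac d{du}\log\frac{A_1}{A_2}=\frac{u^2(2u^2-8u+9)}{3(1-u)(3-2u^2)},$$
which is positive except at $u=0$. Since $A_1(0)=A_2(0)$, $\Delta'$ has the sign of $u$ on $(-u_*,1)$.

The signs of $A_1$ and $A_2$ give $\Delta'<0$ on $(-\infty,-u_*]$ and $\Delta'>0$ on $[1,u_*]$. On $(u_*,\infty)$ both are negative and $A_1/A_2$ increases. So $\Delta'$ changes sign at most once there, from positive to negative. Since $\Delta(0)=0$ and $\Delta(\infty)=1$, positivity follows. $\square$

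### B.4 Proof of Lemma 3.6

Convolution preserves infinite divisibility. The terms with no jump and with one jump give
$$g(x)\ge e^{-\omega}g_0(x)+\omega e^{-\omega}\int_{-1}^1\frac{dG_0(y)}{\pi(1+(x-y)^2)},$$
which proves the first bound. For the second, write $g=e^{-\omega}g_0+(1-e^{-\omega})\tilde g$. Here $\tilde g$ is the convolution of $g_0$ with a probability law, so $0\le\tilde g\le\|g_0\|_\infty$. $\square$
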